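\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
{\large On Minimax Detection of Gaussian Signals with\\
Convex Sets of Means and Covariance Matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A Gaussian signal is to be detected in white Gaussian noise of unit variance. Its mean and covariance matrix are known only to lie in a compact convex set. For a fixed false alarm probability, we ask how small the minimax miss exponent can be relative to the exponent of the hardest single pair in the set. If the eigenvalues of the signal covariance matrices are at most $\rho$, we find the worst asymptotic ratio exactly. It is less than one for every $\rho>0$, and is asymptotic to $c_0(\ln\rho)/\rho$, $c_0\approx2.31$, as $\rho\to\infty$. If instead the matrices have a common block-diagonal form with blocks of size at most $r$, and their eigenvalues are unrestricted, the worst ratio has order $(\ln 2r)/r$. In particular, convex sets with commuting covariance matrices lose at most an absolute constant factor, while general convex sets can lose an arbitrarily large one.
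\end{abstract}

\section{Introduction and the Main Results}

\subsection{Problem Setting}

From an observation $y\in\R^n$ we test the hypotheses
\begin{equation}\label{model}
\mathcal H_0:\ y\sim P=\mathcal N(0,I),\qquad
\mathcal H_1:\ y\sim Q_F=\mathcal N(a,I+S),\quad F=(a,S)\in\F .
\end{equation}
Under $\mathcal H_1$ the observation is the sum of the noise and an independent Gaussian signal with mean $a$ and covariance matrix $S\ge0$. Only the set $\F$ is known.

We write $|A|=\det A$, denote the inner product by $(x,y)$, and use $\|\cdot\|$ for the Euclidean and operator norms. For symmetric matrices, $A\le B$ means that $B-A$ is positive semidefinite, and scalar functions act on eigenvalues.

If $\mathcal H_0$ is accepted on a set $\mathcal D\subseteq\R^n$, the false alarm probability is $1-P(\mathcal D)$ and the miss probability is $Q_F(\mathcal D)$. For $0<\alpha<1$ put
\[
\beta(\alpha,\F)=\inf_{\mathcal D:\,P(\mathcal D)\ge1-\alpha}\ \sup_{F\in\F}Q_F(\mathcal D),
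\qquad \Gamma(\alpha,\F)=-\ln\beta(\alpha,\F).
\]
The Kullback--Leibler divergence for one pair is
\begin{equation}\label{KL}
\begin{gathered}
D(F)=D(P\|Q_F)=\tfrac12\bigl[\tr f(S)+(a,(I+S)^{-1}a)\bigr],\\
f(s)=\ln(1+s)-\frac{s}{1+s}.
\end{gathered}
\end{equation}
Since $2f(s)\ge s^2/(1+s)^2$, the variance of $\ln(dP/dQ_F)$ under $P$ is at most $2D(F)$. The usual proof of Stein's lemma by Chebyshev's inequality then gives $\Gamma(\alpha,\{F\})=D(F)+O(\sqrt{D(F)}+1)$, with a constant depending only on $\alpha$. Hence
\begin{equation}\label{genie}
\Gamma(\alpha,\F)\le D(\F)+O\bigl(\sqrt{D(\F)}+1\bigr),
\qquad D(\F)=\inf_{F\in\F}D(F).
\end{equation}
The set can be replaced by its hardest pair, without loss in the exponent, when \eqref{genie} is asymptotically an equality.

For a convex set of means with $S=0$ this is always so \cite{Bur79}. For stationary signals, Zhang and Poor \cite{ZP} gave a sufficient dominance condition on the spectral densities. Burnashev considered general covariance matrices in \cite{Bur21}, and means together with covariance matrices in \cite{Bur22}. For a given pair he described an explicit set of pairs against which its likelihood ratio detector (LR-detector) keeps the same exponent. Convexity of that set is discussed in \cite[Remark~3]{Bur22}, and its diagonal part is singled out in \cite[Theorem~2]{Bur22}.

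These two features suggest a way to extend the results of \cite{Bur22}. Suppose we know only that $\F$ is convex. How much of the exponent $D(\F)$ is then guaranteed, and does it matter whether the matrices are diagonal? We answer both questions, with matching examples.

The closest general results are due to Goldenshluger, Juditsky and Nemirovski \cite{GJN}, who obtained nearly optimal tests for convex parameter sets in the Gaussian model with a \emph{known} covariance matrix. Juditsky and Nemirovski \cite[\S5]{JN} constructed quadratic detectors for convex sets of covariance matrices. They gave upper bounds on the risk, and noted that the general guarantee of near-optimality is lost in their wider setting. We know of no earlier sharp comparison of $\Gamma(\alpha,\F)$ with $D(\F)$ for such sets.

\begin{definition}
A sequence of sets $\F_n$ in dimensions $n$ has \emph{efficiency at most $\eta$} if $n^{-1}D(\F_n)\to d\in(0,\infty)$ and
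\[
\limsup_{n\to\infty}n^{-1}\Gamma(\alpha,\F_n)\le\eta d
\quad\text{for every }\alpha\in(0,1).
\]
\end{definition}

\begin{remark}
The condition in \cite[Theorem~1]{Bur22} is stated there as necessary too. We do not use that assertion, which does not hold for arbitrary detectors. For example, the set $\{(a,0),(-a,0)\}$ with $\|a\|^2=n$ violates the condition, but the two-sided test loses nothing in the exponent. Our upper bounds on $\Gamma$ are proved directly and apply to all detectors.
\end{remark}

\subsection{Assumptions}

Each theorem uses the first of the following assumptions and one of the other two.

\smallskip
{\bf I.} The set $\F$ is nonempty, compact and convex in $(a,S)$.

\smallskip
{\bf II.} For a given $\rho\in(0,\infty)$, all $(a,S)\in\F$ satisfy $S\le\rho I$.

\smallskip
{\bf III.} For a given integer $r\ge1$, there is an orthonormal basis in which all the matrices $S$ from $\F$ are block-diagonal with the same pattern, and each block has size at most $r$.

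\smallskip
Assumption III with $r=1$ says that the matrices commute. We do not require $\F$ to be a product over the blocks, or a product of a set of means and a set of matrices.

\subsection{Main Results}

For $0\le s\le\rho$ define
\begin{equation}\label{defg}
g_\rho(s)=\max_{t\ge0}u(t),\qquad
u(t)=\frac s\rho\ln\bigl(1+t(1+\rho)\bigr)+\Bigl(1-\frac s\rho\Bigr)\ln(1+t)-t .
\end{equation}
The maximum is attained at the root $t=t(s)\in[0,1)$ of $(1+\rho)t^2+t=s$. Put
\begin{equation}\label{defeta}
\eta(\rho)=\inf_{0<s\le\rho}\frac{g_\rho(s)}{f(s)} .
\end{equation}

\begin{theorem}\label{T1}
Let $0<\rho<\infty$.

{\rm(a)} Under Assumptions {\rm I} and {\rm II}, for all $n$ and $\alpha$,
\begin{equation}\label{T1a}
\Gamma(\alpha,\F)\ge\eta(\rho)D(\F)-\sqrt{2\eta(\rho)D(\F)/\alpha}.
\end{equation}
The bound is achieved by the LR-detector for one pair, which need not belong to $\F$.

{\rm(b)} For every $\eps>0$ there is a sequence of sets with zero means, satisfying {\rm I} and {\rm II}, whose efficiency is at most $\eta(\rho)+\eps$.

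{\rm(c)} We have $0<\eta(\rho)<1$, and as $\rho\to\infty$
\[
\eta(\rho)=(c_0+o(1))\frac{\ln\rho}{\rho},\qquad
c_0=\min_{s>0}\frac{s}{2f(s)}\approx2.31 .
\]
\end{theorem}

For example, the choice $s=2$ gives $\eta(100)<0.1$. Thus at a peak signal-to-noise ratio of 20 dB, a convex set can lose more than nine tenths of the exponent of its hardest pair. The next theorem shows that an unbounded loss requires large noncommuting blocks.

\begin{theorem}\label{T2}
There are absolute constants $c,C>0$ such that the following holds for every $r\ge1$.

{\rm(a)} Under Assumptions {\rm I} and {\rm III}, for all $n$ and $\alpha$,
\begin{equation}\label{T2a}
\Gamma(\alpha,\F)\ge c\,\frac{\ln 2r}{r}\,D(\F)-\ln\frac8\alpha .
\end{equation}

{\rm(b)} There is a sequence of sets with zero means, satisfying {\rm I} and {\rm III}, whose efficiency is at most $C(\ln2r)/r$.
\end{theorem}

\begin{remark}
The constant in \eqref{T2a} does not depend on the dimension, the eigenvalues or the means. The proof is by duality and does not give an explicit detector. We do not optimize $c$ and $C$, and we do not determine the worst ratio when II and III are imposed together. In both parts (b) the limit $d$ of Definition~1 is small, and depends on $(\rho,\eps)$ or on $r$.
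\end{remark}

In \S2 we collect auxiliary results and describe the construction behind both parts (b). Theorems \ref{T1} and \ref{T2} are proved in \S3 and \S4, except for Theorem \ref{T1}(c), which is proved in the Appendix. Particular cases are considered in \S5.

\section{Auxiliary Results}

\subsection{Standard inequalities}

We use Fan's minimax theorem \cite{Fan}. If $\mathcal X$ is compact and convex, $\mathcal Y$ is convex, and $\Phi(x,y)$ is convex and continuous in $x$ and concave in $y$, then $\min_x\sup_y\Phi=\sup_y\min_x\Phi$. We also use the Donsker--Varadhan inequality (see \cite{PW})
\begin{equation}\label{DV}
\E_\mu\varphi\le D(\mu\|Q)+\ln\E_Qe^{\varphi}.
\end{equation}
For $V=I+S$, $A\ge0$ and $b\in\R^n$, completing the square gives
\begin{equation}\label{gauss}
\begin{gathered}
-\ln\E_{Q_F}e^{-(y,Ay)/2-(b,y)}=\tfrac12\ln|I+AV|+J(A,b;F),\\
J(A,b;F)=\min_{z\in\R^n}\bigl\{\tfrac12(z-a,V^{-1}(z-a))+\tfrac12(z,Az)+(b,z)\bigr\}.
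\end{gathered}
\end{equation}

On positive definite matrices, the logarithm is operator concave, the inverse is operator convex, and $(x,V^{-1}x)$ is jointly convex in $(x,V)$. For $A,S\ge0$ the value $|I+AS|$ is monotone in each argument, and $|I+A+S|\le|I+A|\,|I+S|$. For this background see \cite{Bhatia}.

If $\varphi$ is concave on $[0,\infty)$, $\varphi(0)=0$, $R\ge0$ and $0\le A\le I$, then
\begin{equation}\label{jensen}
\tr\varphi(A^{1/2}RA^{1/2})\ge\tr A\varphi(R).
\end{equation}
Indeed, let $\{e_i\}$ be an orthonormal eigenbasis of $A^{1/2}RA^{1/2}$, and let $v_i=A^{1/2}e_i$. Since $\|v_i\|\le1$, Jensen's inequality gives $\varphi((v_i,Rv_i))\ge(v_i,\varphi(R)v_i)$. Now sum over $i$.

Finally, $f'(s)=s/(1+s)^2$. Hence $f$ is increasing and $1$-Lipschitz, $f(s)/s^2$ is decreasing, and $f(s)\le\min\{s^2/2,\ln(1+s)\}$.

\subsection{A construction of convex sets}

Take $k\times k$ matrices $G_1,\dots,G_N\ge0$ and a nonzero diagonal matrix $U\ge0$. Put
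\[
S_j=G_j\oplus(0\oplus\dots\oplus U\oplus\dots\oplus0),
\]
where $U$ occupies the $j$th of $N$ slots of equal size. Let $\G$ be the convex hull of the pairs $(0,S_j)$, and let $\bar Q=N^{-1}\sum_jQ_{(0,S_j)}$. For a probability vector $\nu$,
\begin{equation}\label{hull}
2D\Bigl(0,\sum_j\nu_jS_j\Bigr)=\tr f\Bigl(\sum_j\nu_jG_j\Bigr)+\sum_j\tr f(\nu_jU).
\end{equation}
Writing $y=(x,z_1,\dots,z_N)$, we also have
\begin{equation}\label{mix}
\frac{d\bar Q}{dP}(y)=\frac1N\sum_j\ell_{G_j}(x)\ell_U(z_j),\qquad
\ell_S(x)=\frac{e^{(x,S(I+S)^{-1}x)/2}}{|I+S|^{1/2}} .
\end{equation}
The first term in \eqref{hull} will be large when $\nu$ is spread out, and the second when $\nu$ is concentrated. For large $N$, however, the slots are almost useless to the detector. This follows from the next lemma, a truncated second moment estimate of the kind used in soft covering \cite{Wyner}.

\begin{lemma}\label{L1}
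{\rm(a)} Let $B=e^{\tr U}$, and let $Y=\min\{\ell_U(z),B\}$ with $z$ standard Gaussian. Then $1/B\le Y\le B$ and $\E Y\ge1/2$.

{\rm(b)} Let $\bar Y$ be the average of $N$ i.i.d.\ variables with mean $\mu$ and values in $[1/B,B]$, for some $B\ge1$. Then $\E\ln\bar Y\ge\ln\mu-B^2/N$.
\end{lemma}

\begin{proof}
(a) We have $\ell_U\ge|I+U|^{-1/2}\ge1/B$ and $\E Y\ge Q_{(0,U)}\{\ell_U\le B\}$. Further, $\ln\ell_U(z)\le(z,U(I+U)^{-1}z)/2$. The right side is nonnegative and has mean $(\tr U)/2$ under $Q_{(0,U)}$, so Markov's inequality applies.

(b) We have
\[
\ln\frac{\mu}{\bar Y}\le\frac\mu{\bar Y}-1=\frac{(\bar Y-\mu)^2}{\mu\bar Y}-\frac{\bar Y-\mu}{\mu}.
\]
Take expectations, and use $\bar Y\ge1/B$ and $\operatorname{Var}\bar Y\le B\mu/N$.
\end{proof}

\begin{lemma}\label{L2}
If $D(\G)>0$, there is a sequence of compact convex sets with zero means whose efficiency is at most $D(P\|\bar Q)/D(\G)$. It has the same bounds on eigenvalues and block sizes as $\G$.
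\end{lemma}

\begin{proof}
Let $n_0$ be the size of the matrices $S_j$, and let $m=\lfloor n/n_0\rfloor$. Let $\F_n$ consist of all direct sums of $m$ members of $\G$, padded with zeros. Then $D(\F_n)=mD(\G)$. The law $\bar Q^{\otimes m}$, with noise in the remaining coordinates, is a mixture of laws from $\F_n$. Stein's lemma with its strong converse \cite{PW} therefore gives $\Gamma(\alpha,\F_n)\le mD(P\|\bar Q)+o(m)$ for each $\alpha$.
\end{proof}

\section{Proof of Theorem \ref{T1}}

\subsection{Lower bound for $\Gamma(\alpha,\F)$}

For $0\le A\le I$ and $\|b\|\le\max_{\F}\|a\|$ consider the statistic
\[
T(y)=\tfrac12[(y,Ay)-\tr A]+(b,y).
\]
Under $P$ it has mean zero and variance $\sigma^2=\frac12\tr A^2+\|b\|^2$. Accept $\mathcal H_0$ when $T\le\sigma/\sqrt\alpha$. By Chebyshev's inequality the false alarm probability is at most $\alpha$. This is an LR-detector: up to a constant, $T/2$ is the log-likelihood ratio of $\mathcal N(Mb/2,M)$ to $P$, where $M=(I-A/2)^{-1}\ge I$.

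Put $R=\rho A(I+A)^{-1}$. Then $|I+A(I+S)|=|I+A|\,|I+RS/\rho|$. Since $0\le S/\rho\le I$, inequality \eqref{jensen} gives $\ln|I+RS/\rho|\ge\tr[(S/\rho)\ln(I+R)]$. By Markov's inequality and \eqref{gauss}, the miss probability at $F$ is thus at most $e^{-L}$, where
\[
L=\frac12\tr\Bigl[\frac S\rho\ln\bigl(I+(1+\rho)A\bigr)+\Bigl(I-\frac S\rho\Bigr)\ln(I+A)-A\Bigr]
+J(A,b;F)-\frac{\sigma}{\sqrt\alpha}.
\]
The function $L$ is continuous. It is concave in $(A,b)$, because the logarithm is operator concave, $J$ is a minimum of affine functions of $(A,b)$, and $\sigma$ is a norm. It is convex in $F$, because the trace term is affine in $S$ and the expression minimized in $J$ is jointly convex in $(z,a,S)$. By the minimax theorem it suffices to find, for each $F$ separately, a pair $(A,b)$ for which $L$ is at least the right side of \eqref{T1a}.

Take $A=t(S)$ and $b=V^{-1}a$. The minimum in $J$ is then attained at $z=0$, so
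\[
L=\Lambda-\sigma/\sqrt\alpha,\qquad
\Lambda=\tfrac12\bigl[\tr g_\rho(S)+(a,V^{-1}a)\bigr]\ge\eta(\rho)D(\F).
\]
Here we used $\eta(\rho)\le1$, which follows from $g_\rho(\rho)=f(\rho)$.

It remains to bound $\sigma$. Write $u(t)=\E\ln(1+tv)-t$, where $v=1+\rho$ with probability $s/\rho$, and $v=1$ otherwise. For $0\le t\le t(s)$,
\[
-u''(t)=\E\Bigl(\frac v{1+tv}\Bigr)^2\ge(1+u'(t))^2\ge1 .
\]
Since $u(0)=0$ and $u'(t(s))=0$, we get $g_\rho(s)\ge t(s)^2/2$. Also $\|b\|^2\le(a,V^{-1}a)$. Hence $\sigma^2\le2\Lambda$ and $L\ge\Lambda-\sqrt{2\Lambda/\alpha}$. This function of $\Lambda$ increases wherever it is positive, and \eqref{T1a} is trivial if its right side is not positive. Part (a) follows.

\subsection{Upper bound for the efficiency}

Fix $s=p\rho$ with $p\in(0,1)$ rational, and fix an integer $l\ge1$. Let $k\to\infty$ through values for which $pk$ is an integer. In the construction of \S2.2 take
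\[
G_j=\rho\Pi_j,\qquad U=\rho I_{lk},\qquad N=\bigl\lceil e^{2(1+\rho+\rho l)k}\bigr\rceil,
\]
where $\Pi_1,\dots,\Pi_N$ are independent uniformly distributed orthogonal projections of rank $pk$ in $\R^k$.

We first estimate $D(P\|\bar Q)$. For $x\ne0$ put $w_j=\|\Pi_jx\|^2/\|x\|^2$ and
\[
\lambda_j(x)=(1+\rho)^{-pk/2}\exp\Bigl\{\frac{\rho\, w_j\min(\|x\|^2,k)}{2(1+\rho)}\Bigr\}\le\ell_{G_j}(x).
\]
Then $e^{-\rho k}\le\lambda_j\le e^k$. Let $Y_j$ be the truncation of $\ell_U(z_j)$ from Lemma \ref{L1}(a). For fixed $x$, apply Lemma \ref{L1}(b) to the variables $\lambda_j(x)Y_j$, and then average over $x$. Since $\E(k-\|x\|^2)_+\le\sqrt{2k}$, formula \eqref{mix} gives
\[
\E D(P\|\bar Q)\le\frac{pk}2\ln(1+\rho)-\ln\E\exp\Bigl\{\frac{k\rho w_1}{2(1+\rho)}\Bigr\}+O(\sqrt k).
\]
The variable $w_1$ has the beta distribution with parameters $pk/2$ and $(1-p)k/2$. (The last expectation is a rank-one spherical integral, cf.\ \cite{GM}.) Use Stirling's formula, and restrict the integral to a small neighborhood of any fixed $w\in(0,1)$. We obtain
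\begin{equation}\label{laplace}
\frac2k\E D(P\|\bar Q)\le p\ln\frac{p(1+\rho)}{w}+(1-p)\ln\frac{1-p}{1-w}-\frac{\rho w}{1+\rho}+o(1).
\end{equation}
Take $w=p(1+\rho)/(1+t(1+\rho))$ with $t=t(s)$. The equation $u'(t)=0$ gives $1-w=(1-p)/(1+t)$ and $\rho w/(1+\rho)=t$. So the right side of \eqref{laplace} equals $g_\rho(s)+o(1)$.

Next we need the centered projections to be almost orthogonal. On $SO(k)$ with Haar measure, a function that is $\lambda$-Lipschitz in the Hilbert--Schmidt norm exceeds its mean by $v$ with probability at most $\exp\{-(k-2)v^2/(24\lambda^2)\}$ \cite[Theorem~5.17]{Meckes}. For fixed projections $\Pi,\Pi'$ of rank $pk$, the function $O\mapsto\tr(O\Pi O^T\Pi')$ is $2\sqrt k$-Lipschitz and has mean $p^2k$. Since $N=e^{O(k)}$, with probability tending to one
\begin{equation}\label{orth}
\tr(\Pi_i-pI)(\Pi_j-pI)\le k^{2/3}\quad\text{for all }i\ne j .
\end{equation}
The divergence is nonnegative, so we can fix a realization that satisfies both \eqref{orth} and $D(P\|\bar Q)\le kg_\rho(s)/2+o(k)$.

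Now let $\nu$ be any probability vector, and put $q=\sum_j\nu_j^2$. By \eqref{orth},
\[
\tr\Bigl(\sum_j\nu_jG_j-sI\Bigr)^2\le\rho^2(qk+k^{2/3}).
\]
Since $f$ is $1$-Lipschitz, the Cauchy--Schwarz inequality shows that the first term in \eqref{hull} is at least $k[f(s)-\rho\sqrt q-\rho k^{-1/6}]$. Since $f(\rho\nu_j)\ge\nu_j^2f(\rho)$, the second term is at least $klf(\rho)q$. Minimizing over $q$, we get
\[
\frac2kD(\G)\ge f(s)-\frac{\rho^2}{4lf(\rho)}-\rho k^{-1/6}.
\]
By continuity we may choose the rational $p$ so that $g_\rho(s)/f(s)<\eta(\rho)+\eps/2$. Take $l$ large, and then $k$ large. Then $D(\G)>0$ and $D(P\|\bar Q)/D(\G)\le\eta(\rho)+\eps$. Lemma \ref{L2} gives part (b). \qed

\section{Proof of Theorem \ref{T2}}

\subsection{Lower bound for $\Gamma(\alpha,\F)$}

We work in the basis of Assumption III. The letter $C$ denotes absolute constants, which may differ from line to line. Put
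\[
\beta=\beta(\alpha,\F)>0,\qquad K=\ln\frac{8}{\alpha\beta},\qquad\kappa=14r,\qquad h=24\kappa .
\]
It is enough to prove that
\begin{equation}\label{goal}
D(\F)\le ChK/\ln h .
\end{equation}
We start from a nearly least favorable prior and split its support into classes, within which $hI+S$ is rarely much larger than its average. A pair with small divergence is then obtained by averaging several randomly chosen classes.

\medskip
{\it Step 1. A nearly least favorable prior.}
Let $\mathcal T$ be the set of measurable functions $\varphi:\R^n\to[0,1]$ with $\E_P\varphi\ge1-\alpha/2$. It is convex and weak$^*$ compact in $L^\infty(P)$. For $\varphi\in\mathcal T$ we have $P\{\varphi\ge1/2\}\ge1-\alpha$, and hence $\sup_{F}\E_{Q_F}\varphi\ge\beta/2$. By the minimax theorem there is a finite mixture $Q_\pi=\sum_\theta\pi_\theta Q_\theta$ of laws with parameters $(a_\theta,S_\theta)\in\F$, such that $\E_{Q_\pi}\varphi>\beta/4$ for all $\varphi\in\mathcal T$.

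Let $\Omega=\{dQ_\pi/dP\ge\beta/4\}$. Since $Q_\pi(\Omega^c)\le\beta/4$, the indicator of $\Omega^c$ is not in $\mathcal T$. Thus $P(\Omega)>\alpha/2$. Draw $x$ from $P(\cdot\,|\,\Omega)$, and then draw $\theta$ with the posterior probabilities $\pi_\theta(dQ_\theta/dQ_\pi)(x)$. From now on $\E$ refers to this joint law. Denote by $\mu$ the law of $x$, and by $\mu_\theta$ its conditional law given $\theta$. By the definition of $\Omega$ and the chain rule,
\begin{equation}\label{budget}
D(\mu\|P)\le K,\qquad \E D(\mu_\theta\|Q_\theta)\le D(\mu\|Q_\pi)\le K .
\end{equation}
If $Z$ is a function of $\theta$ with entropy $H(Z)$, and $\mu_Z$ is the conditional law of $x$ given $Z$, then
\begin{equation}\label{info}
\E D(\mu_Z\|P)=D(\mu\|P)+I(x;Z)\le K+H(Z).
\end{equation}

\begin{lemma}\label{L3}
Let $Z$ be a function of $\theta$, let $0<\tau\le1$, and let $0\le A_Z\le\tau I$. Then
\[
\E\ln|I+A_ZS_\theta|\le12K+8\tau H(Z)+\frac2\tau\E\tr A_Z^2 .
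\]
\end{lemma}

\begin{proof}
Write $A=A_Z$. Apply \eqref{DV} to $\mu_\theta$, $Q_\theta$ and $\varphi=-(x,Ax)/2$. By \eqref{gauss}, where $J\ge0$ for $b=0$, and by \eqref{budget},
\[
\E\ln|I+A(I+S_\theta)|\le2K+\E(x,Ax).
\]
Apply \eqref{DV} to $\mu_Z$, $P$ and $\varphi=(x,Ax)/(4\tau)$. Since $-\ln(1-v)\le v+v^2$ on $[0,1/2]$, inequality \eqref{info} gives
\[
\E(x,Ax)\le4\tau(K+H(Z))+\E\tr A+\frac1{2\tau}\E\tr A^2 .
\]
Finally, since $(I+A)^{-1}A\ge A/2$ and $\ln(1+v/2)\ge\frac12\ln(1+v)$,
\[
\begin{aligned}
\ln|I+A(I+S_\theta)|&=\ln|I+A|+\ln|I+(I+A)^{-1}AS_\theta|\\
&\ge\tr A-\tfrac12\tr A^2+\tfrac12\ln|I+AS_\theta| .
\end{aligned}
\]
These three inequalities give the lemma.
\end{proof}

\medskip
{\it Step 2. An extremal partition.}
Put $T_\theta=[\max(1,S_\theta/h)]^{-1}$. This matrix is block-diagonal, and
\begin{equation}\label{Tprop}
0<T_\theta\le I,\qquad T_\theta^{-1}\le I+S_\theta/h\le2T_\theta^{-1}.
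\end{equation}
For a partition of the values of $\theta$, let $Z$ denote the class of $\theta$, and let $G_Z=\E(T_\theta|Z)$. Among the finitely many partitions, fix one that maximizes
\begin{equation}\label{extremal}
\kappa\,\E\Psi(G_Z)-H(Z),\qquad \Psi(G)=\tr(G-I-\ln G)\ge0.
\end{equation}
This is a matrix analogue of the extremal choice used to obtain dense or spread families in \cite{GPW,ALWZ}. Write $\E_z$ and $\Pr_z$ for conditioning on $Z=z$, and put $\bar a_z=\E_za_\theta$, $\bar S_z=\E_zS_\theta$.

\begin{lemma}\label{L4}
{\rm(a)} $H(Z)\le hK$.

{\rm(b)} Fix a class $z$ and one block. Let $\zeta=\zeta(\theta)\ge1$ be the least number for which $hI+S_\theta\le\zeta(hI+\bar S_z)$ on that block. Then $\Pr_z\{\zeta>t\}\le t^{-4r}$ for all $t\ge t_0=2e^8$.
\end{lemma}

\begin{proof}
(a) Comparison with the one-class partition gives $H(Z)\le\kappa\E\Psi(G_Z)$. Put $B_z=I-G_z$. For $R\ge0$ the function
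\[
T\mapsto\ln|I+RT^{-1}|=\int_0^1\tr R(T+vR)^{-1}\,dv
\]
is convex on positive definite matrices. Taking $R=G_z^{-1}B_z$, we see that $\ln|G_z+B_zT^{-1}|$ is convex in $T$. By \eqref{Tprop} and Jensen's inequality,
\[
\E_z\ln|I+B_zS_\theta/h|\ge\E_z\ln|G_z+B_zT_\theta^{-1}|\ge\ln|G_z+B_zG_z^{-1}|\ge\Psi(G_z).
\]
The last step uses $1-g+g^2\ge e^{g-1}$ for $0<g\le1$. Also $\tr B_z^2\le2\Psi(G_z)$. Lemma \ref{L3} with $A_Z=B_Z/h$ and $\tau=1/h$ now yields
\[
\E\Psi(G_Z)\le12K+\frac{8\kappa+4}{h}\,\E\Psi(G_Z)\le12K+\frac12\E\Psi(G_Z).
\]
Hence $H(Z)\le24\kappa K=hK$.

(b) Suppose that the class $z$ is split according to a further label $Z'$, which is a function of $\theta$. The trace terms in \eqref{extremal} do not change, so maximality implies
\[
\kappa\,\E_z\bigl[\ln|G_z|-\ln|\E_z(T_\theta|Z')|\bigr]\le H(Z'|Z=z).
\]
The left side is a sum over the blocks, and each term is nonnegative by concavity. The inequality therefore holds for the chosen block alone. Restrict all matrices to that block, and put $W=G_z^{-1/2}T_\theta G_z^{-1/2}$, so that $\E_zW=I$. For positive definite $R$ and $W'$ we have $\ln|RW'|\le\tr(RW'-I)$. Using this with $W'=\E_z(W|Z')$, we get for any matrices $R_{Z'}>0$
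\begin{equation}\label{split}
\kappa\,\E_z\bigl[\ln|R_{Z'}|-\tr(R_{Z'}-I)W\bigr]\le H(Z'|Z=z).
\end{equation}

Let $t\ge e^8$. Take a $(1/t)$-net of the unit sphere of the block with at most $(3t)^r$ points, and consider two events.

On the event $\{\|W\|>t\}$, choose a net point $v$ within $1/t$ of a top unit eigenvector of $W$. Then $(v,Wv)\ge t/2$. For $R_v=I-vv^T/2$, the bracket in \eqref{split} is at least $t/4-\ln2\ge\frac12\ln t$.

On the event $\{\|W\|\le t,\ \lambda_{\min}(W)<1/t\}$, choose a net point $v$ within $1/t$ of a bottom unit eigenvector. Then $\|W^{1/2}v\|\le2/\sqrt t$. For $R_v=I+(t-1)vv^T$, the bracket is at least $\ln t-4\ge\frac12\ln t$.

Treat each event separately, and suppose its probability $p$ is positive. Set $Z'=v$ on the event. Off the event set $Z'=0$ and $R_0=I$. Then \eqref{split} gives
\[
\tfrac12\kappa p\ln t\le p\ln\bigl(e(3t)^r/p\bigr),\qquad\text{that is,}\qquad p\le e3^rt^{-6r}.
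\]
Consequently $\Pr_z\{\lambda_{\min}(W)<1/t\}\le2e3^rt^{-6r}\le t^{-5r}$. If $W\ge I/t$, then by \eqref{Tprop} and operator convexity of the inverse,
\[
I+S_\theta/h\le2T_\theta^{-1}\le2tG_z^{-1}\le2t\,\E_zT_\theta^{-1}\le2t(I+\bar S_z/h).
\]
Thus $\Pr_z\{\zeta>2t\}\le t^{-5r}\le(2t)^{-4r}$.
\end{proof}

\medskip
{\it Step 3. Passing to the class averages.}
For $A,S\ge0$ put
\[
\omega(A,S)=\tr X(I+X)^{-1},\qquad X=h^{-1}A^{1/2}SA^{1/2}.
\]
This function is concave in $S$. The next lemma says that within a class Jensen's inequality can nearly be reversed.

\begin{lemma}\label{L5}
For every class $z$ and every block-diagonal $A$ with $0\le A\le I$,
\[
\omega(A,\bar S_z)\le3t_0\,\E_z\omega(A,S_\theta)+r^{-1}\tr A^2 .
\]
\end{lemma}

\begin{proof}
It suffices to consider one block. Put
\[
X=h^{-1}A^{1/2}S_\theta A^{1/2},\quad\bar X=\E_zX,\quad\delta=\|A\|,\quad\xi=\tr X(I+\bar X)^{-1}.
\]
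We must bound $w=\omega(A,\bar S_z)=\E_z\xi$. By the definition of $\zeta$ we have $X\le\zeta\bar X+(\zeta-1)A$, and so $I+X\le\zeta(I+\bar X)$. Therefore
\begin{equation}\label{three}
\xi\le\zeta\,\omega(A,S_\theta),\qquad \xi\le\zeta(w+r\delta),\qquad
\xi\le\tr X\le(1+\|X\|)\,\omega(A,S_\theta).
\end{equation}
By Lemma \ref{L4}(b), for $t\ge t_0$,
\[
\E_z[\zeta;\ \zeta>t]\le2t^{1-4r}\le1/(r^2t).
\]

Suppose that $w\ge\delta/2$. Use the first bound in \eqref{three} when $\zeta\le t_0$, and the second otherwise. This gives $w\le t_0\E_z\omega(A,S_\theta)+3w/(rt_0)$, whence $w\le2t_0\E_z\omega(A,S_\theta)$.

Suppose that $w<\delta/2$. Since $\|\bar X\|/(1+\|\bar X\|)\le w$ and $\delta\le1$, we have $\|\bar X\|\le\delta$. Hence $\|X\|\le2\zeta\delta$. Use the third bound when $\zeta\le t_0/\delta$, and the second otherwise. This gives
\[
w\le(1+2t_0)\E_z\omega(A,S_\theta)+2r\delta\cdot\frac{\delta}{r^2t_0}.
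\]
Since $\delta^2\le\tr A^2$, the lemma follows.
\end{proof}

Introduce the notation
\[
\chi(s)=\min(s^2,s),\quad\psi(s)=h\ln\Bigl(1+\frac{\chi(s)}h\Bigr),\quad
Y=\E\bigl[\bar S_Z(I+\bar S_Z/h)^{-1}\bigr].
\]
We claim that
\begin{equation}\label{two}
\E\tr\psi(\bar S_Z)\le ChK,\qquad\tr\chi(Y)\le ChK/\ln h .
\end{equation}

For the first bound, note that $\ln|I+AS/h|=\int_0^1\omega(vA,S)\,dv/v$. Integrate Lemma \ref{L5} in this way, and then apply Lemma \ref{L3} to $A_Z/h$ with $\tau=1/h$. Since $H(Z)\le hK$ and $h=336r$, we obtain for block-diagonal $0\le A_Z\le I$
\[
h\,\E\ln|I+A_Z\bar S_Z/h|\le C\bigl(hK+\E\tr A_Z^2\bigr).
\]
Take $A_Z=\eps\min(\bar S_Z,1)$ with $0<\eps\le1$. By concavity the left side is at least $\eps\E\tr\psi(\bar S_Z)$, while $\tr A_Z^2\le2\eps^2\tr\psi(\bar S_Z)$. Choosing $\eps$ to be a small absolute constant proves the first bound.

For the second bound, let $A$ be nonrandom and block-diagonal, with $0\le A\le I$. Apply Lemma \ref{L3} to $A/\sqrt h$, with $\tau=1$ and a \emph{constant} label. Since $\ln(1+\sqrt h\,v)\ge\frac12(\ln h)\,v/(1+v)$ for $v\ge0$,
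\[
\tfrac12(\ln h)\,\E\omega(A,S_\theta)\le12K+2h^{-1}\tr A^2 .
\]
Inequality \eqref{jensen} and Lemma \ref{L5} now give
\[
\tr AY\le h\,\E\omega(A,\bar S_Z)\le C\bigl(hK/\ln h+\tr A^2\bigr).
\]
Take $A=\eps\min(Y,1)$. Then $\tr AY=\eps\tr\chi(Y)$ and $\tr A^2\le\eps^2\tr\chi(Y)$. A small absolute $\eps$ proves the second bound.

\medskip
{\it Step 4. Sampling the classes.}
We use Maurey's empirical method \cite{Pisier}. Let $Z_1,Z_2,\dots$ be independent copies of $Z$. For $m=1,2,4,\dots$, $m\le h$, put
\[
(a^{(m)},S^{(m)})=\frac1m\sum_{j=1}^m(\bar a_{Z_j},\bar S_{Z_j}).
\]
This pair belongs to $\F$ by convexity. We bound its expected divergence on average over $m$.

Write $\bar S_z=S_z'+S_z''$, where $S_z'$ keeps the eigenvalues not exceeding $m$ and $S_z''$ keeps the rest. Since $m\le h$, we have $\E S_Z'\le2Y$. Hence
\[
S^{(m)}\le2Y+\Delta_++\frac1m\sum_jS''_{Z_j},\qquad
\Delta=\frac1m\sum_j\bigl(S'_{Z_j}-\E S'_Z\bigr),
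\]
where $\Delta_+$ is the positive part of $\Delta$. By independence, $\E\tr\Delta^2\le m^{-1}\E\tr(S_Z')^2$.

If $0\le S\le R_1+R_2+R_3$ with $R_i\ge0$, Weyl's inequalities give $\lambda_{3j-2}(S)\le\sum_i\lambda_j(R_i)$ for eigenvalues in decreasing order. As $f(3s)\le9f(s)$, it follows that $\tr f(S)\le27\sum_i\tr f(R_i)$. For the three matrices above use, respectively, $f\le\chi$, $f(s)\le s^2$, and $f(s)\le\ln(1+s)$ together with subadditivity of $\ln|I+\cdot\,|$. We get
\begin{equation}\label{cov}
\E\tr f(S^{(m)})\le C\tr\chi(Y)+C\,\E\tr\psi_m(\bar S_Z),
\end{equation}
where $\psi_m(s)=s^2/m$ for $s\le m$, and $\psi_m(s)=m\ln(1+s/m)$ for $s>m$.

Summing over the powers of two $m\le h$, we have
\begin{equation}\label{scales}
\sum_m\psi_m(s)\le C\psi(s),\qquad s\ge0 .
\end{equation}
Indeed, for $s\le1$ the sum is at most $2s^2$. For $1<s\le h$ it is at most $6s$, because $\ln(1+v)\le\sqrt v$. For $s>h$ it is at most
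\[
\sum_m m\bigl[\ln(1+s/h)+\ln(h/m)\bigr]\le2\psi(s)+4h.
\]
In all three cases it remains to use $\psi(s)\ge(\ln2)\min\{\chi(s),h\}$.

Now consider the means. Put $b_\theta=\E(x|\theta)$, $\bar b_z=\E_zx$ and $b^{(m)}=m^{-1}\sum_j\bar b_{Z_j}$. Inequality \eqref{DV} with linear $\varphi$, together with \eqref{budget}, \eqref{info} and Lemma \ref{L4}(a), gives
\[
\begin{gathered}
\E\bigl(a_\theta-b_\theta,(I+S_\theta)^{-1}(a_\theta-b_\theta)\bigr)\le2K,\\
\|\E x\|^2\le2K,\qquad\E\|\bar b_Z\|^2\le4hK .
\end{gathered}
\]
By joint convexity, the first bound also holds for $(a^{(m)},b^{(m)},S^{(m)})$. The other two give $\E\|b^{(m)}\|^2\le2K+4hK/m$. Since $S^{(m)}\ge0$, we conclude that
\begin{equation}\label{mean}
\E\bigl(a^{(m)},(I+S^{(m)})^{-1}a^{(m)}\bigr)\le8K+8hK/m .
\end{equation}

For each $m$, the left sides of \eqref{cov} and \eqref{mean} add up to at least $2D(\F)$. Average over the $1+\lfloor\log_2h\rfloor\ge\ln h$ values of $m$. By \eqref{scales} and \eqref{two},
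\[
2D(\F)\le C\tr\chi(Y)+8K+\frac{C\,\E\tr\psi(\bar S_Z)+16hK}{\ln h}\le\frac{ChK}{\ln h}.
\]
This is \eqref{goal}, and part (a) is proved.

\subsection{Upper bound for the efficiency}

We may assume that $r$ exceeds an absolute constant. For the remaining $r$, the sets $\F_n=\{(0,I)\}$ suffice after increasing $C$. Put
\[
l=\lfloor r/4\rfloor,\qquad N=r^{6r},\qquad\delta=r^{-30},\qquad\rho=r^{62}.
\]

We first find unit vectors $v_1,\dots,v_N\in\R^r$ such that
\begin{equation}\label{evasive}
\Bigl|I+t\sum_{j\in\mathcal J}v_jv_j^T\Bigr|\ge(t\delta^2)^l
\quad\text{for all }t>0\text{ and all sets }\mathcal J\text{ of }2l\text{ indices}.
\end{equation}
Choose them independently and uniformly on the sphere. If $\Pi$ is a projection of rank at least $r/2$ and $\xi$ is standard Gaussian in $\R^r$, then
\[
\Pr\{\|\Pi\xi\|\le\delta\|\xi\|\}\le\E\exp\Bigl\{\frac{\|\xi\|^2}4-\frac{\|\Pi\xi\|^2}{4\delta^2}\Bigr\}\le(2\delta)^{r/2}.
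\]
Fix $\mathcal J$. Call one of its vectors bad if it lies within $\delta$ of the span of the preceding vectors of $\mathcal J$. Given those vectors, this has probability at most $(2\delta)^{r/2}$. So the probability that some $\mathcal J$ has $l$ or more bad vectors is at most $N^{2l}4^l(2\delta)^{rl/2}<1$. In any other outcome, every $\mathcal J$ contains $l$ vectors whose Gram determinant is at least $\delta^{2l}$. This implies \eqref{evasive}.

In the construction of \S2.2 take
\[
G_j=\rho v_jv_j^T,\qquad U=\operatorname{diag}(8l/i:\ 1\le i\le8l).
\]
There is one block of size $r$, and all other blocks have size one. For large $r$ we have $\tr U\le3r\ln r$, so $N\ge e^{2\tr U}$. Since $\ell_{G_j}\ge(1+\rho)^{-1/2}$, formula \eqref{mix} and Lemma \ref{L1} give
\begin{equation}\label{small}
D(P\|\bar Q)\le\tfrac12\ln(1+\rho)+\ln2+1\le32\ln r .
\end{equation}

Let $\nu$ be a probability vector, and let $\mathcal J_0$ index its $2l$ largest entries. Suppose first that $\nu(\mathcal J_0)\ge1/2$. The matrices $\nu_jU$ together have at least $\sum_{j\in\mathcal J_0}\lfloor8l\nu_j\rfloor\ge2l$ eigenvalues that are at least one. So the second term in \eqref{hull} is at least $2lf(1)$.

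Suppose now that $\nu(\mathcal J_0)<1/2$. The entries outside $\mathcal J_0$ are less than $1/(4l)$, and their sum exceeds $1/2$. Hence $4l\nu$ dominates a vector with entries in $[0,1]$ and sum $2l$. Such a vector is a convex combination of indicators of $2l$-element sets. By \eqref{evasive}, and by monotonicity and concavity of the log-determinant,
\[
\ln\Bigl|I+\sum_j\nu_jG_j\Bigr|\ge l\ln\frac{\rho\delta^2}{4l}\ge l\ln r .
\]
So the first term in \eqref{hull} is at least $l\ln r-r$, which exceeds $2lf(1)$ for large $r$.

Thus $D(\G)\ge lf(1)$. Together with \eqref{small} and Lemma \ref{L2}, this proves part (b). \qed

\section{Examples. Particular Cases}

\subsection{Commuting matrices and sensor arrays}

Assumption III holds with $r=1$ if the components of the signal are independent. It also holds with $r=1$ if the signal covariance is invariant under cyclic shifts, since real symmetric circulant matrices commute. In these cases \eqref{genie} and \eqref{T2a} show that, for every compact convex $\F$ with $D(\F)$ large, $\Gamma(\alpha,\F)$ and $D(\F)$ agree up to an absolute factor. Moreover, taking $\alpha=e^{-cD(\F)/2}$ in \eqref{T2a} gives $\beta(\alpha,\F)\le8e^{-cD(\F)/2}$. So both error probabilities can be made exponentially small in $D(\F)$.

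Independent snapshots from an array of $r$ sensors satisfy Assumption III with block size $r$. The spatial covariance matrices may vary in time under arbitrary joint convex constraints. By Theorem \ref{T2}, the worst loss factor for such an array has order $r/\ln2r$.

\subsection{Nonconvex sets}

Neither lower bound holds without convexity, even for zero means and bounded diagonal matrices. In \S2.2 take $G_j=0$, $U=\rho I_k$ and $N\ge e^{2\rho k}$. Then $D(P\|\bar Q)\le1+\ln2$ by Lemma \ref{L1}, while $D(0,S_j)=kf(\rho)/2$ for every $j$. Repeat the proof of Lemma \ref{L2} with the finite set $\{(0,S_j)\}$ in place of its convex hull. The resulting efficiency is at most $4/(kf(\rho))$, which is arbitrarily small.

\subsection{Covariance matrices below the noise level}

The model of \cite{Bur22} also allows the covariance matrix of the observation to be smaller than $I$. Convexity then guarantees nothing. Consider the alternatives $\mathcal N(a,I/2)$ with $\|a\|^2\le n$. For each of them $D(P\|\mathcal N(a,I/2))\ge n(1-\ln2)/2$. But mixing $\mathcal N(a,I/2)$ over $a\sim\mathcal N(0,I/2)$ gives exactly $P$, and this prior puts mass $1-o(1)$ on the ball. Hence the minimax miss probability tends to $1-\alpha$. This is why we consider the signal-plus-noise model \eqref{model}.

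\section*{Appendix. Proof of Theorem \ref{T1}(c)}

We have $f(s)=\max_{t\ge0}[\ln(1+t(1+s))-t]$. For $0<s<\rho$ the maximizer $t(s)$ in \eqref{defg} is positive, so strict concavity of the logarithm gives $g_\rho(s)<f(s)$. Hence $\eta(\rho)<1$.

Write
\[
u(t)=\frac s\rho\ln\Bigl(1+\frac{\rho t}{1+t}\Bigr)-[t-\ln(1+t)],
\]
and note that $t^2/4\le t-\ln(1+t)\le t^2/2$ on $[0,1]$. For $t=\frac14\min(s,1/\rho)$ we get $u(t)\ge st/4-t^2/2\ge st/8$. Since $f(s)\le s^2/2$,
\begin{equation}\label{A1}
\frac{g_\rho(s)}{f(s)}\ge\frac1{16}\min\Bigl(1,\frac1{s\rho}\Bigr).
\end{equation}
In particular, $\eta(\rho)>0$. The choice $t=\sqrt{s/\rho}$ gives
\begin{equation}\label{A2}
g_\rho(s)\ge\frac s\rho\Bigl[\ln\Bigl(1+\frac{\sqrt{s\rho}}2\Bigr)-\frac12\Bigr].
\end{equation}
Let $\rho\to\infty$. Using \eqref{A1} for $s\le(\ln\rho)^{-2}$ and \eqref{A2} for larger $s$, we get $\eta(\rho)\ge(c_0-o(1))(\ln\rho)/\rho$.

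Conversely, $\ln(1+\rho t)\le\ln(1+\sqrt\rho)+t\sqrt\rho$. Therefore
\[
g_\rho(s)\le\frac s\rho\ln(1+\sqrt\rho)+\max_{t}\Bigl(\frac{st}{\sqrt\rho}-\frac{t^2}4\Bigr)
=\frac s\rho\ln(1+\sqrt\rho)+\frac{s^2}\rho .
\]
Taking for $s$ the minimizer of $s/f(s)$, which is approximately $2.16$, gives the matching upper bound. \qed

\end{document}
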